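# A Fibonacci threshold for hiding a quantum circuit in its classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signature scheme of Niroula et al., the secret key is a random quantum circuit. The public key is a level-$m$ shadow of its output, in which $m$ qubits are measured in a random basis and the others in the computational basis. We ask how deep the circuit must be for this record to hide it. For the gate set of their experiment, on a random all-to-all wiring without short cycles, the answer does not depend on the number of qubits $n$. Let $d\ge4$ be the depth and $F_k$ the Fibonacci numbers. If $m<2F_{d-1}$, the outcomes in the public key are exactly $\Omega(n)$-wise independent, and forging by statistical queries takes exponentially many queries or exponential precision. If $m\ge2F_{d-1}$, a constant-degree statistic distinguishes the public key from noise. For $m\ge2^d$ we recover an equivalent secret key in polynomial time. In particular, depth-five circuits can be learned from $O(\log n)$ copies of their output, yet are exponentially hard for statistical attacks on their level-four shadows.

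---

The difficulty of learning a random circuit from its output state is a candidate foundation for cryptography without one-way functions [2]. Niroula et al. [1] made this idea usable over classical channels. They publish measurement records in place of quantum states and verify signatures by the shadow overlap test [3]. Security rests on a conjecture, computational no-learning from shadows, which follows from the corresponding conjecture for states.

The evidence offered for this conjecture concerns circuits whose depth grows with $n$, so that light cones saturate or the output approximates a design. The level $m$ of the shadow serves as a way to tune verification. Yet a level-$m$ shadow gives an adversary much less freedom than a copy of the state. This suggests a question: **for a given level $m$, how many layers does it take to hide the circuit?**

In this work we show that, against statistical query and low-degree attacks, the answer is $\log_\varphi m+O(1)$, where $\varphi$ is the golden ratio. We identify the exact layer at which the public key becomes indistinguishable from noise for such attacks. At that layer the strongest correlation in the key drops from a constant to $e^{-\Omega(n)}$, while every light cone still has constant size.

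Earlier lower bounds for random circuits need growing depth. Nietner et al. [6] prove exponential statistical query bounds for brickwork output distributions at linear depth. Chen et al. [5] rule out polylogarithmic degree at polylogarithmic depth, and Ref. [1] argues for superlinear degree at polynomial depth. These arguments go through approximate designs, which require depth $\Omega(\log\log n)$ [7]. To our knowledge, ours is the first exponential bound for this scheme at constant depth.

We also give an attack. The known learners either assume a lattice [8–10] or need to run the circuit on chosen or random inputs [8, 11, 12]. Ours is proper, works on all-to-all wirings of large girth, and uses only the public key and the wiring.

## Shadow signatures

Let $n$ be even. A *wiring* is a public sequence of perfect matchings $M_1,\dots,M_d$ of the qubits. We use the gates of Fig. 4 of Ref. [1]. The secret state is
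$$
|\psi\rangle=G_{d+1}\,\mathrm{CZ}(M_d)\,G_d\cdots \mathrm{CZ}(M_1)\,G_1|+\rangle^{\otimes n}.\tag{1}
$$
Each $G_t$ applies $Z^pX^{1/2}$ to every qubit, with independent uniform exponents $p\in\{-1,-\frac34,\dots,\frac34\}$. These exponents are the secret key. We also consider the *offset* gate set, in which every $p$ is increased by $\frac18$. Results hold for both sets unless stated otherwise.

A level-$m$ record is a triple $(K,U,z)$. Here $K$ is a uniformly random set of $m$ qubits, $U$ is a random Clifford unitary or Pauli basis change on $K$, and $z\in\{0,1\}^n$ is the outcome of measuring $U|\psi\rangle$. The public key consists of $T$ independent records. The *null* distribution has the same $K$ and $U$, with $z$ uniform.

A signature is a circuit preparing a state $\chi$. The verifier estimates the shadow overlap $\langle\psi|L_\chi|\psi\rangle$, where
$$
L_\chi=\mathbb E_K\sum_{y\in\{0,1\}^{n-m}}|y\rangle\langle y|\otimes|\chi_y\rangle\langle\chi_y| .
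$$
Here $\chi_y$ is the normalized state of $K$ given the outcome $y$ on the other qubits, and outcomes of probability zero are omitted. The overlap is at least the fidelity. The honest signer scores $1$, while on null data every $\chi$ scores at most $2^{-m}$ in expectation.

The *$X$-weight* of a Pauli operator is its number of $X$ and $Y$ factors. A record depends only on the expectations $\langle P\rangle=\langle\psi|P|\psi\rangle$ of Pauli operators with $X$-weight at most $m$. We call these operators *visible*. They may contain any number of $Z$ factors. Define
$$
\kappa_m=\max_{P\neq I\text{ visible}}\ \mathbb E_{\rm key}\,\langle P\rangle^2 .
$$

## Evidence for security

Let $F_0=0$ and $F_1=1$. Fix $m\ge1$ and $d\ge4$, and draw a random wiring conditioned on having no short cycles. With probability $1-o(1)$ over the wiring,
$$
\kappa_m=\begin{cases}e^{-\Omega(n)}&\text{if } m<2F_{d-1},\\[2pt] \Omega(1)&\text{if } m\ge 2F_{d-1}.\end{cases}\tag{2}
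$$
This is proved in Theorems 1 and 3 of the Supplementary Material. In the first case there are two consequences (Corollary 1).

- Any $\Omega(n)$ outcome bits of the public key are exactly uniform. This holds for every secret key and any number of records.
- A forger making $e^{o(n)}$ statistical queries of tolerance $e^{-o(n)}$ cannot raise its overlap above $2^{-m}+o(1)$, even if it may submit an arbitrary state.

The second statement bounds the verifier's score directly, so it needs no assumption on the relaxation time used in Ref. [1]. The exponential rate is optimal up to a constant, because there are only $8^{n(d+1)}$ keys.

The conditioning on short cycles can be dropped at the price of four more layers. The statistical query bound then holds at all larger depths up to $n^{1/5}$. The golden ratio also governs unrestricted measurements: at depth $\lceil\log_2n\rceil$ we find $\kappa_n=\exp(-\Theta(n^{\log_2\varphi}))$, where $\log_2\varphi\approx0.694$ (Theorem 2).

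## Attacks

When $m\ge2F_{d-1}$, polynomially many records distinguish the public key from null data. At higher levels they reveal a circuit that prepares $\psi$ exactly (Theorem 4). For the offset gates, level $2F_{d+1}$ suffices, so the threshold for statistical forgery is determined to within two layers.

| Depth $d$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Exponentially hard for $m\le$ | 3 | 5 | 9 | 15 | 25 |
| Distinguishable for $m\ge$ | 4 | 6 | 10 | 16 | 26 |
| Key recovered, offset gates, for $m\ge$ | 10 | 16 | 26 | 42 | 68 |
| Key recovered, either gate set, for $m\ge$ | 16 | 32 | 64 | 128 | 256 |

At every constant depth, the same algorithm recovers a key from $O(\log n)$ copies of $\psi$. Thus for $d=5$ and $m=4$, no-learning from states fails, while no-learning from shadows holds against statistical query algorithms. Raising $m$, which Ref. [1] does to improve verification, can break a key.

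## Outlook

The experiment of Ref. [1] used $m=4$ and $d=5$, the smallest depth on the hard side of Eq. (2). Our theorems do not certify that experiment. They are asymptotic, their constants are very poor, and they concern uniformly random matchings, whereas the experiment used four code blocks. Nor do they show that forging costs more than the $2^n$ verification.

As with the evidence in Refs. [1, 5, 6], the lower bounds cover restricted classes of algorithms. Their proofs also apply when every $p$ is a multiple of $\frac12$, and then Gaussian elimination distinguishes the public key from noise. Whether the non-Clifford gates prevent all such attacks remains open. So does the forging threshold for the original gate set between $2F_{d-1}$ and $2^d$.

## Methods

We expand $\langle P\rangle$ into orthogonal Pauli paths, as in Ref. [14]. A lone Pauli factor passes through a CZ gate without branching only if it is a $Z$, and $Z^pX^{1/2}$ never maps $Z$ to itself. A path must therefore branch or merge at one end of every wire segment that it occupies. A small path in a random wiring is nearly a forest, and counting its leaves gives the Fibonacci recursion. Hence a path with few $X$ factors at the output must have size $\Omega(n)$. Traced backward, such a path must shrink by a factor close to $\varphi$ per layer once it is small enough. A random backward path rarely shrinks by more than $4/3$, so these paths carry exponentially little weight.

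Deriving independence from expansion is standard for expander codes and small-bias generators [15]. Related effects of the gate set appear in kicked Ising circuits on trees [16] and in the faster mixing of some non-Haar gates [17]. The gate set is essential here. With uniformly random single-qubit Cliffords, which Ref. [1] also mentions, $Z_i$ can avoid branching altogether, and $\mathbb E\langle Z_i\rangle^2\ge3^{-d-1}$.

---

# Supplementary Material

## I. Sparse wirings

The *gate graph* has one vertex for each CZ gate. For every qubit and every $t<d$, an edge joins the gates acting on that qubit in layers $t$ and $t+1$. Degrees are at most four, and parallel edges count as a cycle of length two. The girth of a wiring is the girth of this graph.

**Definition 1.** A wiring is *sparse* if every subgraph of its gate graph with $1\le v\le n/16$ vertices and $e$ edges satisfies $e-v\le 28v/\ln(n/v)$.

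**Lemma 1.** *Let the matchings be independent and uniform. The wiring is sparse with probability $1-O(dn^{-1/4})$. For fixed $d$ and $g$, the probability that its girth exceeds $g$ tends to a positive constant.*

*Proof.* In each layer, number the gates at random and order the two qubits of each gate at random. The $n$ output ports of a layer are then joined to the $n$ input ports of the next by a uniform bijection, independently across layers.

Since $v/\ln(n/v)$ is superadditive, it suffices to consider connected subgraphs. Suppose that $e=v+k$ with $1\le k\le v$. Such a subgraph is specified by:

- the layer of a root, in at most $d$ ways;
- a spanning tree with its ports, in at most $32^v$ ways;
- the numbers of its gates, in at most $(n/2)^v$ ways;
- the ports of the remaining $k+1$ edges, in at most $4^v(2v)^{k+1}$ ways.

Its edges are all present with probability at most $(n-e)^{-e}\le(n/2)^{-e}$. The expected number of these subgraphs is therefore at most $d\,256^v(4v/n)^k$. If $v\le n/16$ and $k>28v/\ln(n/v)$, then
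$$
(4v/n)^k\le(v/n)^{k/2}\le(v/n)^{1/4}\exp(-7v).
$$
As $256\exp(-7)<1/4$, the sum over $v$ and $k$ is $O(dn^{-1/4})$.

The girth statement follows by the usual method of moments [18]. There are finitely many patterns of layers and ports for cycles of length at most $g$. A pattern of length $\ell$ has $(1+o(1))(n/2)^\ell n^{-\ell}$ labeled copies in expectation. Counts of vertex-disjoint copies factorize asymptotically. A union of distinct cycles of which two overlap has more edges than vertices, and contributes $O(1/n)$. So the factorial moments of the number of short cycles converge to those of a Poisson variable with finite mean. ∎

For fixed $d$, a signer can resample the wiring until its girth exceeds $g$. This takes $O(1)$ trials on average, and the result is sparse with probability $1-o(1)$.

## II. Pauli paths

### A. Expansion of the state

Let $R(\theta)=\mathrm{diag}(1,e^{i\theta})$ and $S=R(\pi/2)$. Up to a phase, $X^{1/2}=S^\dagger HS^\dagger$. Moreover $S$ commutes with CZ, and $X^{1/2}$ fixes $|+\rangle$. Hence the state (1) equals $\psi_d$, where
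$$
\psi_0=R(\theta_1)|+\rangle^{\otimes n},\qquad \psi_t=R(\theta_{t+1})\,H^{\otimes n}\,\mathrm{CZ}(M_t)\,\psi_{t-1}.\tag{3}
$$
Here $R(\theta_t)=\bigotimes_iR(\theta_{t,i})$. The angles are independent and uniform on $\frac\pi4\mathbb Z$ modulo $2\pi$, or on $\frac\pi8+\frac\pi4\mathbb Z$ for the offset gates.

We identify sets of qubits with vectors in $\mathbb F_2^n$, and $M_t$ with the involution that exchanges matched qubits.

**Definition 2.** A *path* consists of sets $x_0=\emptyset,x_1,\dots,x_{d+1}$ and subsets $b_t\subseteq x_t$ for $1\le t\le d+1$, such that
$$
x_{t+1}=x_{t-1}+M_tx_t+b_t\qquad(1\le t\le d).\tag{4}
$$
It *ends at* the Pauli operator proportional to $X^{x_{d+1}}Z^{x_d+b_{d+1}}$. We write $a_t=|x_t|$, and call $2^{-(a_1+\dots+a_{d+1})}$ the *mass* of the path.

The final operator has $X$-weight $a_{d+1}$. A path with $x_1=\emptyset$ is empty throughout and ends at $I$. All other paths are called *nontrivial*.

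**Lemma 2.** *For distinct Pauli operators, $\mathbb E\langle P\rangle\langle Q\rangle=0$. The second moment $\mathbb E\langle P\rangle^2$ equals the total mass of the paths ending at $P$. If there is no such path, then $\langle P\rangle=0$ for every key.*

*Proof.* Start from $|+\rangle\langle+|^{\otimes n}=2^{-n}\sum_{x_1}X^{x_1}$. Conjugation by $R(\theta)$ fixes $Z$ and maps
$$
X\mapsto\cos\theta\,X+\sin\theta\,Y,\qquad Y\mapsto\cos\theta\,Y-\sin\theta\,X .
$$
So $R(\theta_t)$ maps $X^{x_t}Z^{x_{t-1}}$ to a combination of the operators $X^{x_t}Z^{x_{t-1}+b_t}$ with $b_t\subseteq x_t$. The following CZ and Hadamard layers turn these into $X^{x_{t+1}}Z^{x_t}$, up to phases. Therefore
$$
\langle P\rangle=\sum_{\text{paths ending at }P}\pm\prod_{t=1}^{d+1}\ \prod_{i\in x_t\setminus b_t}\cos\theta_{t,i}\prod_{i\in b_t}\sin\theta_{t,i},
$$
with signs that do not depend on the key. Distinct paths give distinct monomials. The functions $1,\sqrt2\cos\theta,\sqrt2\sin\theta$ are orthonormal on either set of angles, and the claims follow. ∎

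### B. Fibonacci growth

For $0\le t\le d$, call the wire segment of qubit $i$ that follows CZ layer $t$ *active* if $i\in x_t\cup x_{t+1}$. For $t=0$ this segment is the input wire. Set
$$
w_t=|x_t\cup x_{t+1}|,\qquad B_r=\sum_{t=2}^ra_t,\qquad B_1=0 .
$$
Thus $w_0=a_1$, and $w_d$ is the weight of the final operator. Equation (4) leaves three possibilities at a gate $g$ of layer $t$.

- If $|x_t\cap g|=0$, each input is active exactly when the output on the same qubit is.
- If $|x_t\cap g|=1$, both segments of the qubit in $x_t$ are active, as is exactly one segment of the other qubit.
- If $|x_t\cap g|=2$, all four segments are active.

Call a gate active if it touches an active segment. An active gate has an active input, an active output, and at least $2+|x_t\cap g|$ active segments. In particular $w_{t-1}\le2w_t$.

Equation (4) also gives $a_{t\pm1}\le2a_t+a_{t\mp1}$. For a nontrivial path with $d\ge4$, it follows that
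$$
1\le a_1\le2B_3,\qquad B_r\le3B_{r-1}\quad(4\le r\le d+1).\tag{5}
$$

Let $\Gamma_r$ be the subgraph formed by the active gates of layers $1,\dots,r$ and the active segments between them. Let it have $v_r$ vertices and $e_r$ edges.

**Lemma 3.** *Let $d\ge4$. Every nontrivial path satisfies*
$$
a_{r+1}\ge B_{r-1}+2(v_r-e_r)\qquad(2\le r\le d),\tag{6}
$$
*and $1\le v_r\le6B_r$ for $3\le r\le d$.*

*Proof.* Counting incidences between the gates of $\Gamma_r$ and active segments gives
$$
2e_r+w_0+w_r\ge2v_r+a_1+\dots+a_r .
$$
Substituting $w_0=a_1$ and $w_r\le a_r+a_{r+1}$ proves (6). Every active gate has an active input, so $v_r\le w_0+\dots+w_{r-1}\le2(a_1+B_r)\le6B_r$. ∎

Let $\beta=\exp(-4032)/6$. Call an index $r$ *light* if $B_r\le\beta n$, so that the light indices form an initial interval. Put $u_r=B_r+B_{r-1}/\varphi$, and note that $B_r\le u_r\le2B_r$.

**Lemma 4.** *Consider a nontrivial path on a sparse wiring of depth $d\ge4$. Let $3\le r\le d$ be light, and let $\epsilon_r=336/\ln(n/(6B_r))$. Then*
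$$
u_{r+1}\ge(\varphi-\epsilon_r)u_r\ge\tfrac32u_r .
$$
*If $r\ge4$, then also $B_r\le4a_{r+1}$.*

*Proof.* Lightness gives $\epsilon_r\le1/12$. Lemma 3 and sparsity give $a_{r+1}\ge B_{r-1}-\epsilon_rB_r$. Since $1+1/\varphi=\varphi$,
$$
u_{r+1}=\varphi B_r+a_{r+1}\ge\varphi u_r-\epsilon_rB_r\ge(\varphi-\epsilon_r)u_r .
$$
For $r\ge4$, Eq. (5) gives $a_{r+1}\ge(\frac13-\frac1{12})B_r$. ∎

### C. Large paths have little mass

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let the wiring be sparse and of depth $d\ge4$, and let $P\ne I$. If every path ending at $P$ has $B_d\ge N$, then*
$$
\mathbb E\langle P\rangle^2\le(d+1)\exp\big(-c_0\min\{N,\beta n\}\big).
$$

*Proof.* Let $\lambda=10/7$. Call $t\in\{0,\dots,d\}$ a *jump* if $t=0$ or $w_t\ge\lambda w_{t-1}$. We show that every path ending at $P$ has a large jump, and then that large jumps are rare.

*Step 1.* Fix a path ending at $P$, and let $J$ be the largest value of $w_t$ at a jump. Then $w_0\le J$ and $w_t\le\max\{J,\lambda w_{t-1}\}$. Consequently $w_t\le\lambda^tJ$, and for $r\ge70$,
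$$
w_r\le\lambda^{70}\max\{J,w_{r-70}\}.\tag{7}
$$
Suppose that $73\le r\le d$ is light, and put $s=r-70$. By Eq. (5) and Lemma 4,
$$
w_s\le B_{s+1}\le3u_s\le6(2/3)^{70}B_r\le24(2/3)^{70}w_r .
$$
Since $24(20/21)^{70}<1$, the maximum in (7) must be $J$. Hence every light $r$ with $4\le r\le d$ satisfies $B_r\le4w_r\le4\lambda^{72}J$.

If $d$ is light, this bounds $B_d$. If $4$ is light and $d$ is not, the last light index $r$ gives $\beta n<B_{r+1}\le12\lambda^{72}J$. If $4$ is not light, then $\beta n<w_2+w_3+w_4\le3\lambda^4J$. In all cases,
$$
J\ge J_0:=\frac{\min\{N,\beta n\}}{12\lambda^{72}} .
$$

*Step 2.* Write $P\propto X^xZ^z$ and generate a sequence backward. Set $x_{d+1}=x$ and $x_d=z+b_{d+1}$, and then solve (4) for $x_{d-1},\dots,x_0$. Each $b_t$ is chosen uniformly among the subsets of $x_t$. A path ending at $P$ is generated with probability equal to its mass, so
$$
\mathbb E\langle P\rangle^2=\Pr[x_0=\emptyset].
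$$
The three possibilities at a gate hold for all these sequences, whether or not $x_0=\emptyset$.

Given $x_1$ and $x_2$, at most one choice of $b_1$ makes $x_0$ empty. Therefore $\Pr[x_0=\emptyset,\ w_0\ge J_0]\le2^{-J_0}$.

Now fix $1\le t\le d$ and condition on all $b_s$ with $s\ge t+2$. This fixes $x_{t+1}$ and the bits of $x_t$ outside $x_{t+1}$, and hence the active outputs of layer $t$. The bits of $x_t$ inside $x_{t+1}$ are independent fair coins.

A gate $g$ can have fewer active inputs than outputs only if it has two active outputs and $|x_t\cap g|=1$. The deficit is then one. At most $w_t/2$ gates have two active outputs. If such a gate misses $x_{t+1}$, then $|x_t\cap g|=2$. Otherwise $|x_t\cap g|=1$ with probability $\frac12$, independently across gates. So $w_t-w_{t-1}$ is stochastically dominated by a binomial variable with $\lfloor w_t/2\rfloor$ fair trials. By Hoeffding's inequality, the conditional probability that $w_t-w_{t-1}\ge0.3\,w_t$ is at most $e^{-w_t/100}$.

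A union bound over the position of the jump found in Step 1 gives $\Pr[x_0=\emptyset]\le(d+1)e^{-J_0/100}$. ∎

## III. Hardness of forging

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for each $m\ge1$ and all $n\ge n_0(m)$. Let the wiring be sparse and of depth $d\ge4$. Suppose that either*

*(a) $m<2F_{d-1}$ and the girth exceeds $24m$, or*

*(b) $m<F_{d-3}$.*

*Then $\kappa_m\le(d+1)e^{-cn}$. Moreover, every visible $P\neq I$ of weight at most $c2^{-d}n$ has $\langle P\rangle=0$ for every key.*

*Proof.* We claim that every path ending at a visible $P\ne I$ has $B_d>\beta n$. Suppose instead that $d$ is light. Lemmas 3 and 4 give $v_d\le6B_d\le24a_{d+1}\le24m$.

In case (a), each $\Gamma_r$ is a nonempty forest, so $v_r-e_r\ge1$. Equation (6) becomes
$$
B_{r+1}+2\ge(B_r+2)+(B_{r-1}+2)\qquad(2\le r\le d).
$$
Since $B_1,B_2\ge0$, induction gives $B_r+2\ge2F_r$. Then $a_{d+1}\ge B_{d-1}+2\ge2F_{d-1}>m$, a contradiction.

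In case (b), sparsity gives $e_r-v_r<1$ for large $n$, and hence $e_r\le v_r$. So $B_{r+1}\ge B_r+B_{r-1}$. From $B_2\ge0$ and $B_3\ge1$ we get $B_r\ge F_{r-2}$. Then $a_{d+1}\ge B_{d-1}\ge F_{d-3}>m$, again a contradiction.

Lemma 5 now bounds $\kappa_m$. Finally, $w_{t-1}\le2w_t$ implies $B_d\le2^dw_d$. So no path ends at a visible $P\neq I$ of weight at most $\beta2^{-d}n$, and Lemma 2 applies. ∎

A *statistical query* of tolerance $\xi$ specifies a function $f$ from records to $[-1,1]$. It receives a number within $\xi$ of the mean of $f$ [13]. Queries may be adaptive, and the algorithm must work for all valid answers. Its computation is not restricted.

**Corollary 1.** *Fix any wiring and any level $m$.*

*(i) There is a valid way of answering queries such that any algorithm making $q$ queries of tolerance $\xi$ outputs a state $\chi$ with*
$$
\Pr\big[\langle\psi|L_\chi|\psi\rangle>2^{-m}+\xi\big]\le(q+1)\kappa_m/\xi^2 .
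$$
*The probability is over the key and the algorithm's coins.*

*(ii) Fix the settings $(K,U)$ of $T$ records. Let $h$ be a polynomial of degree $\Delta$ in their outcome bits, with $\mathbb E_{\rm null}h^2\le1$. Then*
$$
|\mathbb Eh-\mathbb E_{\rm null}h|\le(Tn+1)^{\Delta/2}\sqrt{\kappa_m}.
$$
*Under the hypotheses of Theorem 1, any set of at most $c2^{-d}n-m$ outcome bits is exactly uniform for every key.*

*Proof.* Let $O=\sum_Po_PP$ be a real combination of visible operators with $\|O\|\le1$. Then $\sum o_P^2\le1$, and Lemma 2 gives
$$
\mathbb E\big(\langle O\rangle-2^{-n}\operatorname{tr}O\big)^2\le\kappa_m.\tag{8}
$$

(i) We use the standard decision argument [13]. The mean of $f$ is $\langle O_f\rangle$, where
$$
O_f=\mathbb E_{K,U}\sum_zf(K,U,z)\,U^\dagger|z\rangle\langle z|U .
$$
Both $O_f$ and $L_\chi$ are combinations of visible operators and have norm at most one. The null mean of $f$ is $2^{-n}\operatorname{tr}O_f$, and $2^{-n}\operatorname{tr}L_\chi\le2^{-m}$.

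Answer with the null mean whenever it is valid, and with the true mean otherwise. Fix the algorithm's coins, and consider its run on null answers. The queries and output of this run do not depend on the key. By (8) and Chebyshev's inequality, the corresponding $q+1$ expectations are all within $\xi$ of their null values, except with probability $(q+1)\kappa_m/\xi^2$. On that event the actual run coincides with this run.

(ii) For a fixed key, the mean of a nonempty parity of outcome bits is a product over records of expectations $\langle U^\dagger Z^AU\rangle$ with $A\ne\emptyset$. Each operator $U^\dagger Z^AU$ is a traceless combination of visible operators supported on $A\cup K$, and has norm one. By (8), the product has mean absolute value at most $\sqrt{\kappa_m}$. There are at most $(Tn+1)^\Delta$ parities of degree at most $\Delta$, so Cauchy–Schwarz gives the bound. Under Theorem 1, a factor vanishes whenever $|A|+m\le c2^{-d}n$. ∎

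Pauli noise on the output can only shrink each $\langle P\rangle$ by a fixed factor. Both statements therefore persist under such noise, including the depolarizing model of Ref. [1].

For $m=n$ every operator is visible, and Corollary 1 covers global Clifford shadows.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every sparse wiring and all large $n$. If $4\le d\le\lceil\log_2n\rceil$, then*
$$
e^{-C\varphi^d}\le\kappa_n\le(d+1)e^{-c\varphi^d}.
$$
*If $d\ge2\log_2n$, then $\kappa_n\le(d+1)e^{-cn}$.*

*Proof.* In the first range, $\varphi^d\le2n^{0.7}$. If a nontrivial path has $B_d\le\varphi^d$, then every $3\le r\le d$ is light with $\epsilon_r=O(1/\log n)$. Lemma 4 gives
$$
2B_d\ge u_d\ge\big(\varphi-O(1/\log n)\big)^{d-3}=\Omega(\varphi^d).
$$
Thus every nontrivial path has $B_d=\Omega(\varphi^d)$. In the second range $d$ cannot be light, because $(3/2)^{d-3}>2\beta n$. Lemma 5 gives both upper bounds. The lower bound follows from Theorem 3 below. ∎

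## IV. Attacks at higher levels

For fixed $m$, a visible Pauli operator can be estimated efficiently. With probability at least $n^{-m}$, the set $K$ contains all its $X$ and $Y$ factors. On such records, multiply the usual shadow estimator on $K$ [4] by the observed $Z$ values on the rest of its support. The result is unbiased and bounded by $3^m$. Hence $O(n^m\log n)$ records estimate any $O(n)$ visible operators to any fixed accuracy, with probability $1-O(1/n)$.

### A. Sharpness of the threshold

**Theorem 3.** *For every wiring of depth $d\ge2$ and every $m\ge2F_{d-1}$, we have $\kappa_m\ge4^{-F_{d+1}}$. For fixed $d$ and $m$, estimating $n/2$ operators of weight at most $2F_d$ distinguishes the public key from null data with probability $1-o(1)$.*

*Proof.* For a pair $g\in M_1$, take $x_1=b_1=g$ and $b_t=\emptyset$ for $t\ge2$. Then $x_2=\emptyset$, $x_3=g$, and $a_{t+1}\le a_t+a_{t-1}$. So $a_t\le2F_{t-2}$ for $t\ge2$, and $\sum_ta_t\le2F_{d+1}$.

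The final operator $P_g$ has $X$-weight at most $2F_{d-1}$ and weight at most $2F_d$. It is not the identity, because $w_d\ge2^{-d}w_0>0$. By Lemma 2, $\mathbb E\langle P_g\rangle^2\ge\mu:=4^{-F_{d+1}}$.

It follows that $\langle P_g\rangle^2\ge\mu/2$ with probability at least $\mu/2$. Each $\langle P_g\rangle$ depends only on angles within distance $O(d)$ of $g$, so for fixed $d$ we can select $\Omega(n)$ independent ones. With probability $1-e^{-\Omega(n)}$, one of them has magnitude at least $\sqrt{\mu/2}$. Under the null distribution they all vanish. ∎

### B. Proper learning from the public key

Assume now that $d\ge2$ is fixed and that the girth exceeds $4d$. We remove layers one at a time using the boundary of a light cone, in the spirit of Refs. [10–12].

Let $\mathcal E_t$ be the set of states $\psi_t$ of the form (3), up to phase. It is closed under Pauli operators. Indeed, $Z$ adds $\pi$ to an angle, and $XR(\theta)\propto R(-\theta)X$. Both sets of angles are closed under these changes, so any Pauli operator can be moved back through the circuit and absorbed. In particular, changing the last angles of $\psi_t$ by multiples of $\pi$ can be compensated by replacing $\psi_{t-1}$ with another member of $\mathcal E_{t-1}$.

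Fix a qubit $i$. Define its light cone and a distinguished qubit in that cone by
$$
\Lambda_0=\{i\},\qquad\Lambda_t=\Lambda_{t-1}\cup M_t\Lambda_{t-1},\qquad j_t=M_t\cdots M_1i .
$$
At layer $t$, call the qubits of $\Lambda_{t-1}$ *old* and those of $\Lambda_t\setminus\Lambda_{t-1}$ *new*.

**Lemma 6.** *Let $2\le t\le d$. Each pair of $M_t$ in $\Lambda_t$ contains one old and one new qubit. In any state of $\mathcal E_{t-1}$, the marginal on $\Lambda_t$ is the marginal on $\Lambda_{t-1}$ tensored with the maximally mixed state of the new qubits.*

*Proof.* Let $g_0$ be the first gate on qubit $i$. For each old qubit, there is a forward path in the gate graph from $g_0$ that enters layer $t$ along that qubit. A gate with two old qubits would therefore lie on a cycle of length at most $2(t-1)$.

Let $j$ be new, and let $j'\ne j$ lie in $\Lambda_t$. Suppose that their backward light cones in layers $1,\dots,t-1$ share a gate $h$. Walk from the layer-$t$ gate of $j$ back to $h$, starting along $j$. Continue forward to the layer-$t$ gate of $j'$, arriving along $j'$. Then return through $g_0$, using the forward paths above. This closed walk has length at most $4(t-1)$ and uses its first edge exactly once. It therefore contains a cycle, contrary to the girth. So $j$ is uncorrelated with the rest of $\Lambda_t$.

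Finally, each qubit is maximally mixed after any positive number of layers. The first layer makes maximally entangled pairs. The two inputs of any later gate have disjoint backward light cones, so by induction they are jointly maximally mixed. ∎

For a Pauli operator $Q$ on $\Lambda_{t-1}$, let its *lift* $Q^\uparrow$ be its image under $H^{\otimes n}\mathrm{CZ}(M_t)$. On each pair, with the old qubit written first, the lift acts by
$$
II\mapsto II,\qquad ZI\mapsto XI,\qquad XI\mapsto ZX,\qquad YI\mapsto-YX.\tag{9}
$$
Write $\langle\cdot\rangle_t$ for expectations in $\psi_t$. By Lemma 6, for $t\ge2$ the marginal on $\Lambda_t$ just before $R(\theta_{t+1})$ is proportional to $\sum_Q\langle Q\rangle_{t-1}Q^\uparrow$. This has two consequences.

First, the new qubit $j=j_t$ carries only $I$ or $X$ before its rotation. So for every Pauli operator $A$ on $\Lambda_t\setminus\{j\}$,
$$
\big(\langle X_jA\rangle_t,\ \langle Y_jA\rangle_t\big)\in\mathbb R\cdot(\cos\theta_{t+1,j},\ \sin\theta_{t+1,j}).\tag{10}
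$$
Second, no two images in (9) differ only by exchanging $X$ and $Y$. The rotations therefore do not mix different lifts, and
$$
\langle Q^\uparrow\rangle_t=\langle Q\rangle_{t-1}\prod_\ell\cos\theta_{t+1,\ell},\tag{11}
$$
where $\ell$ runs over the $X$ and $Y$ factors of $Q^\uparrow$.

Call a Pauli operator on $\Lambda_t$ *available* if lifting it through layers $t+1,\dots,d$ gives a visible operator. If $m\ge2^d$, all of them are available.

> **Protocol 1 (Key recovery).**
>
> 1. For each $i$, determine the expectations of all available operators on $\Lambda_d$.
> 2. For $t=d,\dots,2$:
>    - For each $i$, find a nonzero vector (10) with both entries available. Read off $\theta_{t+1,j_t}$ modulo $\pi$, and choose either representative.
>    - Compute the available expectations on each $\Lambda_{t-1}$. If all operators are available, invert layer $t$ on the marginal. Otherwise divide by the cosines in (11).
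> 3. For each pair of $M_1$, search over its four angles to match its two-qubit state.

**Theorem 4.** *Fix $d\ge2$ and $m$, and let the girth exceed $4d$. Suppose that $m\ge2^d$, or that the offset gates are used and $m\ge2F_{d+1}$. For every secret key, Protocol 1 finds a key that prepares $\psi$ exactly, up to phase. It uses $O(n^m\log n)$ records and polynomial time, and succeeds with probability $1-O(1/n)$. For either gate set, $O(\log n)$ copies of $\psi$ can replace the records.*

*Proof.* An expectation on $\Lambda_d$ is determined by a subcircuit of bounded size. It therefore lies in a finite set of algebraic numbers that depends only on $d$. So step 1 can be done exactly, by estimating $O(n)$ values to a fixed accuracy and rounding. Given copies, random single-qubit Pauli measurements estimate all operators on all the $\Lambda_d$ from $O(\log n)$ copies [4]. We then proceed as for $m\ge2^d$.

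The map $i\mapsto j_t$ is a bijection, so step 2 finds every angle of the layer. By closure under Pauli operators, any choice of representatives leaves a remaining state in $\mathcal E_{t-1}$. It remains to show that the required vectors exist and that step 3 has enough data.

The pair $\Lambda_1$ is maximally entangled in $\psi_1$. Hence some Pauli operator $Q_1$ on it acts as $X$ on $j_1$ and has nonzero expectation.

Suppose first that $m\ge2^d$. Inductively, some operator on $\Lambda_{t-1}$ with nonzero expectation acts as $X$ or $Y$ on $j_{t-1}$. By (9), its lift acts as $X$ on $j_t$. Expanding the rotated lift in Pauli operators shows that some vector (10) is nonzero, which also continues the induction. All expectations on $\Lambda_1$ are available in step 3.

Now consider the offset gates, for which no cosine vanishes. By (11), the successive lifts $Q_t$ of $Q_1$ have nonzero expectation, and $Q_t$ acts as $X$ on $j_t$. A lift maps $X^xZ^z$ to $X^{z+M_tx}Z^x$ up to phase. So $k$ lifts produce $X$-weight at most
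$$
F_{k+1}|x|+F_k|z| .
$$
For any operator on $\Lambda_1$, the final $X$-weight is at most $2F_d+2F_{d-1}=2F_{d+1}$. Thus all these operators are available in step 3.

For $Q_1$ we have $|z|\le1$, so its final $X$-weight is at most $2F_d+F_{d-1}$. Replacing $X$ by $Y$ at $j_t$ multiplies $Q_t$ by $Z_{j_t}$ up to phase, which adds at most $F_{d-t}\le F_{d-1}$. Both entries of the corresponding vector (10) are therefore available, and the first is nonzero. ∎

Protocol 1 uses the public key only through $O(n)$ statistical queries of tolerance $\Omega(n^{-m})$. It thus belongs to the class of attacks that Theorem 1 and Corollary 1 rule out when $m<2F_{d-1}$.
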